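# A short proof that a best-of-n win-rate bound fails at every budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal disproved a conjecture of Beirami et al. that bounds the win rate of best-of-n sampling by a function of its Kullback–Leibler divergence. His main theorem gives finite counterexamples for every integer budget $n \geq 2$, with all reference probabilities below any positive cap. This note gives a shorter proof from a one-parameter family. The reference distribution on $k$ responses is chosen so that the selected distribution is uniform. Two applications of Jensen's inequality then show that the bound fails for all sufficiently large $k$, with an explicit gap. Goyal's four-response example for $n=2$ is also verified by hand arithmetic.

## 1 The conjectured bound

Number $k$ responses in order of strictly increasing reward. A reference distribution gives them positive probabilities $p_1,\dots,p_k$, with partial sums $F_i=p_1+\dots+p_i$ and $F_0=0$. Best-of-n sampling keeps the largest of $n$ independent draws, where $n$ is called the budget. The result is at most $i$ with probability $F_i^n$, so the selected distribution is

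$$q_i=F_i^n-F_{i-1}^n. \tag{1}$$

Its win rate against a fresh reference draw, with ties counted as one half, and its Kullback–Leibler divergence from $p$ are

$$W=\sum_{i=1}^k q_i\,\frac{F_{i-1}+F_i}{2},\qquad D=\sum_{i=1}^k q_i\log\frac{q_i}{p_i}. \tag{2}$$

Logarithms are to base $e$. Conjecture 7.2 of Beirami et al. [1] asserts that

$$W\leq \ell^{-1}(D),\qquad\text{where}\quad \ell(x)=\log\frac{x}{1-x}+\frac1x-2\quad\left(\tfrac12\leq x<1\right). \tag{3}$$

Since $0<2x-1<x^2$ for $1/2<x<1$, on that interval

$$0<\ell'(x)=\frac{2x-1}{x^2(1-x)}<\frac1{1-x}. \tag{4}$$

The function $\ell$ therefore increases from $\ell(1/2)=0$ to infinity. As $D\geq0$ by Jensen's inequality, $\ell^{-1}(D)$ is defined. To contradict (3), it suffices to have $1/2\leq W<1$ and $D<\ell(W)$.

Theorem 1 and the first assertion of Theorem 2 are the two results of Goyal [2]. The contribution of this note is the proof of Theorem 2 in Section 3, which does not depend on Section 2. No result from the references is used in either proof.

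## 2 The four-response counterexample

**Theorem 1** (Goyal). *For $n=2$ and $p=(2/5,1/5,1/5,1/5)$,*

$$q=\tfrac1{25}(4,5,7,9),\qquad W=\frac{163}{250},\qquad \ell(W)-D>\frac1{2445}.$$

*Hence this distribution violates (3).*

*Proof.* The partial sums are $2/5,\,3/5,\,4/5,\,1$. Equations (1) and (2) give the stated $q$, the value $W=(8+25+49+81)/250$, and

$$\ell(W)-D=\log\frac{163}{87}+\frac4{25}\log\frac52-\frac7{25}\log\frac75-\frac9{25}\log\frac95-\frac{76}{163}.$$

For $0<y<1$, the series $\log\frac{1+y}{1-y}=2\left(y+\frac{y^3}3+\frac{y^5}5+\cdots\right)$ shows that

$$2y+\frac{2y^3}{3}+\frac{2y^5}{5}<\log\frac{1+y}{1-y}<2y+\frac{2y^3}{3(1-y^2)}.$$

Use the lower bound at $y=0.304$ and $y=3/7$, and the upper bound at $y=1/6$ and $y=2/7$:

$$\begin{aligned}
\log(163/87)&>0.608+0.018+0.001=0.627,\\
\log(5/2)&>0.857+0.0524+0.0057>0.915,\\
\log(7/5)&<1/3+1/315<0.337,\\
\log(9/5)&<4/7+16/945<0.589.
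\end{aligned}$$

The four logarithmic terms thus total more than

$$0.627+0.1464-0.09436-0.21204=0.467>\frac7{15}.$$

Finally, $7/15-76/163=1/2445$. □

## 3 All budgets, with small reference probabilities

For an integer $n\geq2$, write

$$w=\frac n{n+1},\qquad d=\ell(w)=\log n-1+\frac1n.$$

Here $d>0$ because $w\geq 2/3>1/2$.

**Theorem 2.** *Let $n\geq2$ be an integer and let $\delta>0$. Some finite positive reference distribution with $\max_i p_i\leq\delta$ satisfies*

$$\frac12\leq W<1,\qquad D<\ell(W).$$

*More precisely, for each integer $k\geq3$, the distribution with $F_i=(i/k)^{1/n}$ has $\max_ip_i=k^{-1/n}$, $\ 1/2\leq W<1$, and*

$$\ell(W)-D\geq\frac1k\left(d-\frac{n+1}{2k^{1/n}}\right). \tag{5}$$

*Proof.* Let $g(t)=t^{1/n}$, so that $F_i=g(i/k)$. Since $g$ is strictly increasing and concave, $0<p_i\leq p_1=k^{-1/n}$. By (1), every $q_i$ equals $1/k$. Hence (2) becomes

$$W=\frac{F_1+\dots+F_{k-1}}{k}+\frac1{2k}<1,\qquad D=-\frac1k\sum_{i=1}^k\log(kp_i).$$

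*The win rate.* For $1\leq i<k$, Jensen's inequality shows that $F_i/k$ is at least the integral of $g$ over the interval of length $1/k$ centred at $i/k$. The term $1/(2k)$ is at least the integral of $g$ over $[1-1/(2k),1]$. Also $\int_0^1g=w$, and $g\leq p_1$ on $[0,1/(2k)]$. Therefore

$$W\geq\int_{1/(2k)}^1g(t)\,dt\geq w-\frac{p_1}{2k}\geq\frac23-\frac16=\frac12. \tag{6}$$

*The divergence.* The number $kp_i$ is the mean of $g'$ on $[(i-1)/k,\,i/k]$. For $i\geq2$, Jensen's inequality shows that $\log(kp_i)$ is at least the mean of $\log g'$ on that interval. Keep the term $i=1$ exact. Since $kp_1=k^{1-1/n}$ and $-\log g'(t)=d+(1-1/n)(1+\log t)$,

$$D\leq-\Big(1-\frac1n\Big)\frac{\log k}{k}+\Big[\,d\cdot t+\Big(1-\frac1n\Big)t\log t\,\Big]_{1/k}^{1}=d-\frac dk. \tag{7}$$

*The gap.* By (4), $\ell$ is increasing and has slope at most $n+1$ on $[1/2,w]$. So (6) gives

$$\ell(W)\geq\ell\Big(w-\frac{p_1}{2k}\Big)\geq d-\frac{(n+1)p_1}{2k}.$$

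Subtracting (7) proves (5). For all large $k$, the right side of (5) is positive and $k^{-1/n}\leq\delta$. □

## 4 Scope and comparison of the proofs

The proof in [2] splits the mass above the lowest response into equal, much smaller pieces, using four linked parameters. It derives two interval estimates from auxiliary monotone functions and telescopes them. It then uses a numerical lower bound for $d$, the second derivative of $\ell$, and a tangent inequality to balance three terms.

Here $k$ is the only parameter. Making $q$ uniform turns $W$ into a trapezoidal sum for a concave function, so (6) bounds the whole loss in win rate at once. No separate mesh error remains to be balanced. The conclusion compares two quantities: relative to $d$, the divergence falls by at least $d/k$, while $\ell(W)$ falls by at most a constant times $k^{-1-1/n}$.

The construction is still explicit. Since $d\geq\ell(2/3)=\log2-1/2>1/6$, every integer

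$$k\geq\max\{1/\delta,\ 3(n+1)\}^n$$

gives a counterexample under the cap $\delta$. The parameters in [2] require more than $46(n+1)\max\{1/\delta,\,8(n+1)\}^n$ responses. Neither count is claimed to be minimal, and the optimal replacement for (3) is not determined here.

For Theorem 1, four three-decimal bounds replace the certificate in [2], which compares integers with about three thousand digits. The proofs in [2] are accompanied by a Lean formalization. Those in this note have not been formalized.

## 5 Earlier work

The closest work is [2], which contains the only earlier proof of Theorem 2 known to me. The reason for the failure of (3) is taken from that paper: a lowest response of mass $a$ reduces the divergence by order $a^n$, but the win rate only by order $a^{n+1}$. With $a=p_1$, inequality (7) is the bound $D\leq d(1-a^n)$ from [2, equation (9)], proved afresh for the present family. The example in Theorem 1 and the fraction $7/15$ in its proof also come from [2]. What this note adds is the choice $F_i=(i/k)^{1/n}$ and the argument that it permits.

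Beirami et al. [1, Theorems 3.1 and 5.3] proved the general bounds $D\leq d$ and $W\leq w$. Gui, Gârbacea and Veitch [3, Appendix B.2] compare the discrete divergence and win rate with their continuous counterparts. Mroueh [4] obtains $D\leq d$ from the data-processing inequality, and the use of Jensen's inequality in (7) is a form of the same standard principle. The midpoint estimate in (6) is one half of the classical Hermite–Hadamard inequality.

## 6 AI disclosure

Claude, an AI model made by Anthropic, produced the proofs and the text of this note. It has not been refereed or checked by a proof assistant.
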